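# The Cost of the Bonferroni Inequality for Averages of Independent Random Vectors

Claude

*Autonomous unpublished manuscript*

**Abstract.** Maximal inequalities for the mean of $n$ independent random vectors in $\mathbb R^p$ are usually proved one coordinate at a time, and the coordinates are then combined by the Bonferroni inequality. Under marginal variance bounds and an envelope condition, this method is known to be essentially optimal for the $L_\infty$ norm. We ask how much it can lose for other norms. For a bounded envelope, we determine the largest loss over all norms, up to universal constants and for all values of the parameters. It is never more than $\ln\ln p$, and this order is attained. For martingales, we show that the loss is at most $\sqrt{\ln\ln p}$, and that it disappears for every norm once the variance bound is slightly smaller than the squared envelope. We also determine the loss when the envelope has $q>2$ moments, and show that there is none for symmetric norms.

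## 1 Introduction and Motivation

Suppose $f_1,\ldots,f_p$ is a dictionary of functions and $\mathcal F=\{\sum_j\theta_jf_j:\theta\in\Theta\}$ for a bounded set $\Theta$ that spans $\mathbb R^p$. For independent observations $W_1,\ldots,W_n$, put $X_i(j)=f_j(W_i)-\mathbb E f_j(W_i)$. The expected supremum of the empirical process over $\mathcal F$ is then
$$
\mathbb E\,N(\bar X),\qquad\text{where}\quad \bar X=\frac1n\sum_{i=1}^nX_i,\qquad N(x)=\sup_{\theta\in\Theta}|\langle\theta,x\rangle| .
$$
Every norm $N$ arises in this way. In norm-penalized least squares, for example, $\bar X$ is the score and $N$ is the dual of the penalty.

Basu and Kuchibhotla (2025) proposed to find the worst case of $\mathbb E\|\bar X\|_\infty$ when only two things are known: a bound $\sigma^2$ on the marginal variances, and a bound $B$ on the $L_q$ norm of the envelope $\|X_i\|_\infty$. Their upper bounds combine truncation, Bennett's inequality and the Bonferroni inequality. Their lower bounds for $q=\infty$, and those of Chang (2026) for $q<\infty$, match outside a regime of very small variance. Thus, for the $L_\infty$ norm, it suffices to know that *each coordinate* of $\bar X$ is an average of independent variables. It does not help to know that the *vector* is one.

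We ask whether this is special to the $L_\infty$ norm. The Bonferroni argument amounts to taking expectations in
$$
\|x\|_\infty\le t+\sum_{j=1}^p(|x(j)|-t)_+ .
$$
It extends to any norm: bound $N(x)$ by a sum $\sum_jg_j(x(j))$, and apply a univariate inequality to each term. We call the best result of this procedure the *Bonferroni bound*. Its *cost* is its ratio to the true worst case, maximized over all norms.

The answer is simplest for a bounded envelope with $\sigma=B$ and $n\ge\ln p$. The cost is then of order $\ln\ln p$ for independent vectors, and of order $\sqrt{\ln\ln p}$ for martingale differences. One explicit norm exhibits both. If $\sigma\le B/\sqrt{\ln\ln p}$, martingales attain the Bonferroni bound for every norm, up to a universal constant. To our knowledge, these questions have not been studied before.

Section 2 defines the problem and reduces it to deterministic envelopes. Section 3 treats bounded envelopes and compares the results with earlier work. Section 4 treats integrable envelopes, and Section 5 lists what remains open. All proofs are in the Supplement.

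## 2 Problem Description

Fix $n,p\ge1$, $q\in[2,\infty]$ and $0<\sigma\le B$. The symbols $\lesssim$ and $\asymp$ hide universal constants only. For a norm $N$ on $\mathbb R^p$, let $\mathcal E_q(N)$ be the supremum of $\mathbb E N(\bar X)$ over independent mean zero vectors $X_1,\ldots,X_n$ with
$$
\max_{1\le j\le p}\frac1n\sum_{i=1}^n\mathbb E X_i^2(j)\le\sigma^2,\qquad \Big(\frac1n\sum_{i=1}^n\mathbb E\|X_i\|_\infty^q\Big)^{1/q}\le B. \tag{1}
$$
For $q=\infty$, the second condition means $\|X_i\|_\infty\le B$ almost surely. Basu and Kuchibhotla (2025) study the case $N=\|\cdot\|_\infty$.

A *profile* is a vector $b\in[0,\infty)^n$ with $\|b\|_q\le n^{1/q}B$. Let $\mathcal E_q^\circ(N)$ be the same supremum, restricted to symmetric vectors with $\|X_i\|_\infty\le b_i$ for some profile $b$. The following reduction takes the place of truncation.

**Theorem 2.1.** *For every norm or seminorm $N$, we have $\mathcal E_q^\circ(N)\le\mathcal E_q(N)\lesssim\mathcal E^\circ_q(N)$.*

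The proof is in Section S.1. Now let $\mathcal S(b)$ be the set of laws of sums $\sum_{i=1}^n\zeta_i$ of independent symmetric real variables with $|\zeta_i|\le b_i$ and $\sum_i\mathbb E\zeta_i^2\le n\sigma^2$. Define the Bonferroni bound by
$$
\mathcal B_q(N)=\frac1n\sup_b\,\sup\big\{\mathbb E N(Y):\ \text{the law of each }Y(j)\text{ is a mixture of laws in }\mathcal S(b)\big\}. \tag{2}
$$
The dependence between the coordinates of $Y$ is arbitrary. For $q=\infty$, only the profile $(B,\ldots,B)$ matters.

Kantorovich duality (Kellerer, 1984) and the minimax theorem identify the inner supremum in (2) with
$$
\inf\Big\{\sum_{j=1}^p\sup_{\mu\in\mathcal S(b)}\int g_j\,d\mu:\ g_j\text{ continuous},\ N(x)\le\sum_jg_j(x(j))\text{ on }[-nB,nB]^p\Big\}.
$$
This explains the name, and is not used below. Theorem 2.1 gives $\mathcal E_q(N)\lesssim\mathcal B_q(N)$. Our problem is to characterize the cost
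$$
\mathcal C_q=\sup_N\frac{\mathcal B_q(N)}{\mathcal E_q(N)} .
$$
The answer involves
$$
\Lambda_q=\ln\Big(e+\min\Big\{n,\ \frac{\ln p}{\ln(e+n^{2/q-1}B^2/\sigma^2)}\Big\}\Big)\ \le\ \ln(e+\ln p).
$$

## 3 The Exact Cost under Bounded Envelope

In this section $q=\infty$. We also consider $\mathcal A(N)$, the supremum of $\mathbb E N(\bar X)$ over martingale differences $X_1,\ldots,X_n$, for any filtration $(\mathcal G_i)$, such that almost surely
$$
\|X_i\|_\infty\le B,\qquad \max_{1\le j\le p}\frac1n\sum_{i=1}^n\mathbb E[X_i^2(j)\mid\mathcal G_{i-1}]\le\sigma^2 .
$$

### 3.1 Analysis of the Bonferroni bound

Let $\Psi(x)=(1+x)\ln(1+x)-x$. Let $\mathcal B^{\rm Benn}(N)$ be the supremum of $n^{-1}\mathbb E N(Y)$ over all random vectors such that, for all $j$ and $t>0$,
$$
|Y(j)|\le nB,\qquad \mathbb E Y^2(j)\le n\sigma^2,\qquad \mathbb P(|Y(j)|>nt)\le2\exp\Big(-\frac{n\sigma^2}{B^2}\Psi\Big(\frac{tB}{\sigma^2}\Big)\Big). \tag{3}
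$$
The vector $Y=\sum_iX_i$ satisfies (3) for independent summands (Bennett, 1962) and for the martingales above (Freedman, 1975). The next result says that no other univariate inequality improves on (3), whatever the norm.

**Proposition 3.1.** *For every norm $N$, we have $\mathcal E_\infty(N)\le\mathcal A(N)\le\mathcal B^{\rm Benn}(N)\asymp\mathcal B_\infty(N)$.*

The proof is in Section S.2.4.

### 3.2 Analysis for independent random vectors

**Theorem 3.1.** *For all $n,p\ge1$ and $0<\sigma\le B$,*
$$
\mathcal C_\infty\ \asymp\ \Lambda_\infty=\ln\Big(e+\min\Big\{n,\ \frac{\ln p}{\ln(e+B^2/(n\sigma^2))}\Big\}\Big).
$$

The proof is in Section S.2.3. We cut $Y$ into about $\Lambda_\infty$ levels according to the size of its coordinates, and show that an independent sum can imitate any one level. We then construct a norm $\|Ax\|_\infty$ that adds up the levels when they all peak in the same row of $A$. Arbitrary couplings can arrange this, while independent sums cannot.

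The same proof shows how far Gaussian dependence is from the worst dependence.

**Corollary 3.1.** *Let $Y$ range over all random vectors in $\mathbb R^p$ with standard normal coordinates, and let $G$ range over those that are jointly Gaussian. Then*
$$
\sup_N\frac{\sup_Y\mathbb E N(Y)}{\sup_G\mathbb E N(G)}\asymp\ln(e+\ln p).
$$

### 3.3 Analysis for martingales

**Theorem 3.2.** *For all $n,p\ge1$ and $0<\sigma\le B$,*
$$
\sup_N\frac{\mathcal B_\infty(N)}{\mathcal A(N)}\ \asymp\ 1+\frac\sigma B\sqrt{\Lambda_\infty}.
$$
*In particular, if $\sigma^2\Lambda_\infty\le B^2$, then $\mathcal A(N)\asymp\mathcal B^{\rm Benn}(N)$ for every norm $N$.*

The proof is in Section S.2.4. The last condition holds for large $n$ when $p$, $B$ and $v=n\sigma^2$ are fixed. Theorem 3.2 therefore contains a dimension-free converse to Freedman's inequality. Take any norm, and any bounded vector whose coordinates have second moment at most $v$ and obey the Bennett tail bound. Up to a universal factor, its expected norm is reached by a martingale whose coordinates have increments at most $B$ and predictable variation at most $v$.

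The results above also give $\mathcal A(N)\lesssim\Lambda_\infty\mathcal E_\infty(N)$ for every norm. This comparison between martingales and independent sums is sharp when $\sigma^2\Lambda_\infty\le B^2$.

### 3.4 A comparison with earlier work

Theorem 3.3 of Basu and Kuchibhotla (2025) shows that independent coordinates are the worst case for $\|\cdot\|_\infty$, up to a factor of 2. Blanchard and Voráček (2024) treat the same norm with unequal variances. Chang (2026) treats the Euclidean norm of the $k$ largest coordinates. All these norms are symmetric. For a general norm, comparison with $\|\cdot\|_\infty$ locates $\mathcal E_\infty(N)$ only within a factor $\sqrt{\ln p}$, even when $\sigma=B$.

Bounds that use only marginal laws are classical; see Meilijson and Nádas (1979). Gordon et al. (2002) showed that for weighted Orlicz norms of identically distributed variables, independence is the worst coupling up to a constant. By Corollary 3.1, for a general norm even the best Gaussian coupling can fall short.

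If *all* linear functionals of $Y$ are subgaussian, Talagrand's comparison theorem bounds $\mathbb E N(Y)$ by a constant times its Gaussian counterpart; see van Handel (2025). Corollary 3.1 gives the price of controlling only the coordinates.

Cutting at doubly exponential probabilities is a standard device in generic chaining (Talagrand, 2021). Iterated logarithms also appear in a different problem on $\ell_\infty^p$, the comparison of cotype and summing norms of operators (Montgomery-Smith and Talagrand, 1991).

## 4 The Cost under Integrable Envelope

For $q>2$, put
$$
u_*=n(\sigma^2/B^2)^{q/(q-2)},\qquad \Gamma_q=\ln(e+\min\{\ln p,u_*\}).
$$

**Theorem 4.1.** *(a) For all $q\in[2,\infty]$, we have $\Lambda_q^{1-1/q}\lesssim\mathcal C_q\lesssim\Lambda_q$.*

*(b) For $2<q<\infty$,*
$$
\Gamma_q+\Lambda_q^{1-1/q}\ \lesssim\ \mathcal C_q\ \lesssim\ \Gamma_q+\Lambda_q^{1-1/q}+\frac1{q-2}.
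$$

A norm is *symmetric* if it is invariant under permutations and sign changes of the coordinates.

**Theorem 4.2.** *For all $q\in[2,\infty]$ and every symmetric norm $N$, we have $\mathcal E_q(N)\asymp\mathcal B_q(N)$.*

Both proofs are in Section S.3.

### 4.1 Properties of the cost

1. The bound in Theorem 4.3 of Basu and Kuchibhotla (2025) changes from its Gaussian form to its heavy-tailed form at $\ln(2p)=eu_*$. The term $\Gamma_q$ counts the levels below this threshold, and each of them costs a full unit.
2. The levels above the threshold compete for one $L_q$ budget, which produces the exponent $1-1/q$.
3. Both terms matter. Fix $q>2$ and let $n\ge\ln p$. The cost is of order $\ln\ln p$ when $\sigma=B$, and of order $(\ln\ln p)^{1-1/q}$ when $\sigma=n^{1/q-1/2}B$.

## 5 Conclusions and Future Work

Univariate inequalities determine the worst-case expected norm of an average of independent vectors within a factor $\ln\ln p$, and in general no better. Two cases remain open. For $q=2$, we only place the cost between $\Lambda_2^{1/2}$ and $\Lambda_2$. For $\sigma=B$, we only place $\sup_N\mathcal A(N)/\mathcal E_\infty(N)$ between $\Lambda_\infty^{1/2}$ and $\Lambda_\infty$.

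---

# Supplement

Put $v=n\sigma^2$ and $\beta=n^{1/q}B$. For $u\ge1$, let
$$
R(u)=\frac{\beta^2u^{1-2/q}}{v},\qquad m(u)=\frac{u}{\ln(e+R(u))},\qquad \psi(u)=\sqrt{vu}+\beta\,m(u)^{1-1/q}.
$$
The function $\psi/n$ is a form of the rate in Basu and Kuchibhotla (2025) and Chang (2026), with $u$ in place of $\ln(2p)$. The levels are
$$
u_k=16^k\ln(e+R(1)),\qquad t_k=\min\{nB,\psi(u_k)\},\qquad K=\min\{k\ge0:\ u_k\ge\ln p\ \text{ or }\ \psi(u_k)\ge nB\}.
$$
Note that $t_k=\psi(u_k)$ for $k<K$. Lemmas S.1–S.5 are in Section S.4. They do not depend on the other sections and can be read first.

We use the Hoffmann-Jørgensen inequality (Ledoux and Talagrand, 1991, Proposition 6.7) in the following form. If $S$ is a sum of independent symmetric variables bounded by $\beta$, then
$$
\mathbb P(|S|>2t+\beta)\le4\,\mathbb P(|S|>t)^2\qquad(t>0). \tag{E.1}
$$

## S.1 Proofs of Results in Section 2

**Proof of Theorem 2.1.** The first inequality is clear. For the second, symmetrization lets us assume that the $X_i$ are symmetric, at the price of a factor 2. This settles $q=\infty$, so let $q<\infty$.

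*Step 1: identical laws.* This step is a version of the comparison of Pruss (1997). Draw $n$ labels from $\{1,\ldots,n\}$ with replacement. For each label $i$ drawn, take a fresh copy of $X_i$. The resulting vectors $\tilde X_1,\ldots,\tilde X_n$ are i.i.d., symmetric, and satisfy (1).

By Jensen's inequality, dropping repeated labels decreases the expected norm of the sum. All labels appear with the same probability, which is at least $1-1/e$. A second use of Jensen's inequality gives
$$
\mathbb E N\Big(\sum_i\tilde X_i\Big)\ge(1-1/e)\,\mathbb E N\Big(\sum_iX_i\Big).
$$

Using independent randomization at atoms, write $\|\tilde X_i\|_\infty=F(U_i)$, with $U_i$ uniform on $(0,n)$ and $F$ nonincreasing. Then $\int_0^nF^q\le\beta^q$.

*Step 2: terms with $U_i<1$.* The expected number of these terms is 1. They contribute at most $\mathbb E N(V)$, where $V$ has the law of $\tilde X_1$ given $U_1<1$. We have $\mathbb E V^2(j)\le v$ and $\mathbb E\|V\|_\infty\le\beta$.

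Put $\theta=\max\{1,\|V\|_\infty/\beta\}$, so that $1\le\mathbb E\theta\le2$. Under the measure with density $\theta/\mathbb E\theta$, the vector $V/\theta$ is symmetric and bounded by $\beta$. Its marginal variances are at most $v$, and its expected norm is at least $\mathbb E N(V)/2$. The profile $(\beta,0,\ldots,0)$ thus gives $\mathbb E N(V)\le2n\mathcal E^\circ_q(N)$.

*Step 3: the other terms.* Split $[1,n)$ into the nonempty strata $[2^g,2^{g+1})\cap[1,n)$, of integer lengths $n_g$. Let $\nu_g$ be the number of $U_i$ in stratum $g$, and put $D=\max_g\lceil\nu_g/n_g\rceil$. All strata but the last have $n_g=2^g$, so
$$
\mathbb E D\le2+\sum_g\mathbb E|\nu_g/n_g-1|\le2+\sum_gn_g^{-1/2}\lesssim1.
$$
Let $S'$ be a sum of independent vectors, exactly $n_g$ of which have the conditional law of $\tilde X_1$ in stratum $g$. Given the counts, add independent symmetric terms until stratum $g$ has $Dn_g$ of them. This increases the expected norm and produces a sum of $D$ copies of $S'$. Hence these terms contribute at most $\mathbb E D\cdot\mathbb E N(S')$.

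The marginal variances of $S'$ are at most $v$. Its summands from stratum $g$ are bounded by $F(2^g)$, and $\sum_gn_gF(2^g)^q\le2\int_0^nF^q\le2\beta^q$. Therefore $\mathbb E N(S'/2)\le n\mathcal E_q^\circ(N)$. ∎

## S.2 Proofs of Results in Section 3

The two constructions below apply to every $q\in[2,\infty]$. In both, $S_k=\sum_i\zeta_{k,i}$ denotes a sum of independent symmetric variables with
$$
\mathbb P(S_k\ge t_k/8)\ge e^{-5u_k}. \tag{E.2}
$$
Lemma S.2 provides such sums.

### S.2.1 A tournament

**Proposition S.1.** *Let $J\subseteq\{1,\ldots,K\}$. Let $(\xi_k)_{k\in J}$ be random vectors with disjoint supports such that $\|\xi_k\|_\infty\le t_k$ and $\mathbb P(\xi_k(j)\ne0)\le e^{-8u_k}$ for all $j$. There is a vector $Z=\sum_{k\in J}\sum_iX_{k,i}$, built in one round for each $k\in J$, with the following properties.*

1. *Given everything before round $k$, the vectors $(X_{k,i})_i$ are independent. Each sequence $(X_{k,i}(j))_i$ is then a copy of $(\zeta_{k,i})_i$ multiplied by a known number $\alpha_k(j)\in[-1,1]$.*
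2. *For each $j$, at most one of the numbers $\alpha_k(j)$ is nonzero.*
3. *For every norm, $\mathbb E N(\sum_{k\in J}\xi_k)\le64\,\mathbb E N(Z)$.*

*Proof.* Multiply the family $\Xi=(\xi_k)_{k\in J}$ by one independent random sign, so that it is centered. Put $g_k=\lceil e^{5u_k}\rceil+1\le e^{6u_k}$. Let $\mu_k$ be the expected maximum of independent copies $S_k^1,\ldots,S_k^{g_k}$ of $S_k$. By (E.2),
$$
\mu_k=\mathbb E\big[\max_lS_k^l-S_k^1\big]\ge\frac{t_k}8\,\mathbb P(S_k^1\le0)\,\mathbb P\big(\max_{l\ge2}S_k^l\ge t_k/8\big)\ge\frac{t_k}{32}.
$$

*The tournament.* There are $\prod_{k\in J}g_k$ players. Before play starts, player $l$ receives an independent copy $\Xi^l=(\xi_k^l)_k$ of $\Xi$. The rounds are played in *decreasing* order of $k$. Let $I_k$ be the set of players in round $k$.

In round $k$, split $I_k$ into groups of size $g_k$. Each player $l\in I_k$ draws a fresh copy $(\zeta^l_{k,i})_i$, with sum $S_k^l$. The highest sum in each group advances, with ties broken uniformly at random. Thus
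$$
|I_k|=\prod_{h\in J,\,h\le k}g_h\le e^{7u_k}.
$$

Let $w$ be the final winner and let $\mathcal T$ record all scores and results. Since $\mathcal T$ is independent of the $\Xi^l$, the copy $\Xi^w$ is independent of $\mathcal T$ and has the law of $\Xi$. After round $k$, all group winners are equally likely to become $w$. Hence $\mathbb E S_k^w=\mu_k$.

*Assigning coordinates.* For $l\in I_k$, let $D_{k,l,j}$ be the event that
$$
\xi_h^{l'}(j)=0\quad\text{for all }h\in J\text{ with }h\ge k\text{ and all }l'\in I_h\setminus\{l\}.
$$
This event is known before round $k$ and does not involve $\Xi^l$. Its probability given $\mathcal T$ is a constant $\pi_{k,j}$, because the number of players eliminated in each round is fixed. Moreover,
$$
\pi_{k,j}\ge1-\sum_{h\in J}|I_h|e^{-8u_h}\ge\frac12.
$$

Say that $l\in I_k$ *owns* $j$ in round $k$ if $\xi_k^l(j)\ne0$ and $D_{k,l,j}$ holds. A coordinate is owned at most once. Indeed, the events $D_{k,l,j}$ exclude two different owners, and disjointness of the supports excludes one owner in two rounds. If $l$ owns $j$ in round $k$, put
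$$
\alpha_k(j)=\frac{\xi_k^l(j)}{64\mu_k\pi_{k,j}}\in[-1,1],\qquad X_{k,i}(j)=\alpha_k(j)\zeta^l_{k,i}.
$$
If nobody does, set both to zero. Properties 1 and 2 follow.

*The conditional mean.* We have
$$
Z(j)=\sum_{k\in J}\sum_{l\in I_k}\frac{\xi_k^l(j)\,\mathbf 1_{D_{k,l,j}}\,S_k^l}{64\mu_k\pi_{k,j}}.
$$
Condition on $\mathcal T$ and $\Xi^w$. A term with $l\ne w$ has mean zero, because $\xi_k^l$ is centered and conditionally independent of $D_{k,l,j}$. The term with $l=w$ has mean $\xi_k^w(j)S_k^w/(64\mu_k)$. Averaging over $\mathcal T$ gives
$$
\mathbb E[Z\mid\Xi^w]=\frac1{64}\sum_{k\in J}\xi_k^w .
$$
Property 3 follows from Jensen's inequality. ∎

### S.2.2 An extremal norm

Suppose $K\ge3$ and put $L=K-2$. For $1\le k\le L$, choose a power of two $M_k\in[e^{5u_k},e^{6u_k}]$, and put $M=M_L$. Since $16u_L=u_{K-1}<\ln p$, we have $LM\le p$. We may therefore read off disjoint blocks $x^{(1)},\ldots,x^{(L)}\in\mathbb R^M$ from $x\in\mathbb R^p$.

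Let $H_k$ be the $M\times M$ block diagonal matrix whose $M_k$ blocks are $\pm1$ Hadamard matrices of order $M/M_k$. Put $T_k=(M_k/M)H_k$. Every row of $T_k$ has $\ell_1$ norm 1, and
$$
\|T_ky\|_2^2=(M_k/M)\|y\|_2^2. \tag{E.3}
$$
Define
$$
N_0(x)=\Big\|\sum_{k=1}^Lt_k^{-1}T_kx^{(k)}\Big\|_\infty .
$$
This is a seminorm. Adding a small enough multiple of $\|x\|_\infty$ makes it a norm and preserves the bounds below.

**Proposition S.2.** *(a) Let $J\subseteq\{1,\ldots,L\}$, and let $S_k$ satisfy (E.2) for $k\in J$. There is a vector $Y$ with $N_0(Y)\ge|J|/8$, each of whose coordinates is zero or has the law of one of these $S_k$.*

*(b) $n\mathcal E_q(N_0)\lesssim1$.*

*(c) If $q=\infty$, then $n\mathcal A(N_0)\lesssim(B/\sigma)\sqrt{\ln u_L}$.*

*Proof of (a).* By (E.2), the law of $|S_k|$ is a mixture, with weights $1/M_k$ and $1-1/M_k$, of the laws of variables $V_k\ge t_k/8$ and $V_k'\ge0$. Take a uniform row $\omega\in\{1,\ldots,M\}$ and a random sign $\varepsilon$, independent of each other and of these variables. For $k\in J$, put
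$$
Y^{(k)}(j)=\begin{cases}\varepsilon H_k(\omega,j)V_k&\text{if }H_k(\omega,j)\ne0,\\ \varepsilon V_k'&\text{otherwise.}\end{cases}
$$
Set all other coordinates to zero. The first case has probability $1/M_k$, so $Y^{(k)}(j)$ has the law of $S_k$. Also $(T_kY^{(k)})(\omega)=\varepsilon V_k$, so $N_0(Y)\ge\sum_{k\in J}V_k/t_k\ge|J|/8$.

*Proof of (b).* By Theorem 2.1, we may take symmetric $X_i$ bounded by a profile $b$. Put $W_k=T_k\sum_iX_i^{(k)}$. Each $W_k(\omega)$ has its law in $\mathcal S(b)$, because the rows of $T_k$ have $\ell_1$ norm 1.

By (E.3), the variances $v_k(\omega)=\mathbb E W_k^2(\omega)$ sum to at most $M_kv$. Let $\Omega_k=\{\omega:v_k(\omega)>v/M_k\}$. Then
$$
|\Omega_k|\le M_k^2\le e^{12u_k},\qquad \sum_{\omega\notin\Omega_k}v_k(\omega)^2\le v^2.
$$
By (E.1) and Chebyshev's inequality,
$$
\mathbb P\Big(\max_{\omega\notin\Omega_k}|W_k(\omega)|>2t+\beta\Big)\le\frac{4v^2}{t^4},\qquad\text{so}\qquad \mathbb E\max_{\omega\notin\Omega_k}|W_k(\omega)|\lesssim\sqrt v+\beta\lesssim t_0. \tag{E.4}
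$$
With $C_0$ from Lemma S.3, put
$$
E_{h,k}=\sum_{\omega\in\Omega_h}|W_k(\omega)|\,\mathbf 1\{|W_k(\omega)|>C_0t_h\}.
$$
That lemma and the Cauchy–Schwarz inequality give $\mathbb E E_{h,k}\le e^{12u_h}\sqrt v\,e^{-64u_h}\le t_0$.

Fix a row $\omega$, and let $h$ be the first index with $\omega\in\Omega_h$, or $h=L+1$ if there is none. For $k<h$, we have $\omega\notin\Omega_k$. For $k\ge h$, we have $|W_k(\omega)|\le C_0t_h+E_{h,k}$. Since $t_{k+1}\ge2t_k$ on these levels,
$$
N_0\Big(\sum_iX_i\Big)\le\sum_{k=1}^L\frac{\max_{\omega\notin\Omega_k}|W_k(\omega)|}{t_k}+2C_0+\sum_{1\le h\le k\le L}\frac{E_{h,k}}{t_k}.
$$
The expectation is bounded by a constant, because $t_k\ge2^kt_0$.

*Proof of (c).* We use an implicitly normalized potential, in the spirit of Audibert and Bubeck (2010). Let $\chi(y)=\int_{-\infty}^y\exp(-e^{-s})\,ds$. For $x\in\mathbb R^{2M}$, put
$$
\Phi(x)=\min_{z\in\mathbb R}\Big\{z+\sum_\omega\chi(x(\omega)-z)\Big\}.
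$$
Since $\chi(y)\ge(y-1)_+$, we have $\Phi(x)\ge\max_\omega x(\omega)-1$. For $z\ge0$, we have $\chi(-z)\le\exp(-e^z)$. Taking $z=\ln\ln(2M)$ gives $\Phi(0)\le\ln\ln(2M)+1$.

The minimizer $z(x)$ is the unique value for which $w_\omega=\chi'(x(\omega)-z(x))$ is a probability vector. It is smooth by the implicit function theorem. Differentiating gives $\nabla\Phi=w$ and
$$
\nabla^2\Phi=\operatorname{diag}(\gamma)-\frac{\gamma\gamma^\top}{\sum_\omega\gamma_\omega}\preceq\operatorname{diag}(\gamma),\qquad \gamma_\omega=w_\omega\ln(1/w_\omega).
$$

Let $\|X\|_\infty\le B$. Put $z_k=B^{-1}(T_kX^{(k)},-T_kX^{(k)})\in\mathbb R^{2M}$ and $\Delta=B\sum_kz_k/t_k$. Then $\|z_k\|_\infty\le1$ and $\|z_k\|_2^2\le2M_k$. Since $t_k\ge\sqrt{vu_k}$,
$$
|\Delta(\omega)|\le\frac B{\sqrt v}\sum_k\frac{|z_k(\omega)|}{\sqrt{u_k}}.
$$
Write $y_\omega=\ln(1/w_\omega)$, and split the last sum in two.

- The terms with $12u_k\ge y_\omega$ total at most $\frac43(12/y_\omega)^{1/2}$. As a function of $\omega$, this has $\ell_2(\gamma)$ norm at most 5.
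- If $12u_k<y_\omega$, then $\gamma_\omega\le e^{-y_\omega/2}\le1/M_k$. By Minkowski's inequality, these terms have $\ell_2(\gamma)$ norm at most $\sum_k(2/u_k)^{1/2}\le1$.

Hence $\Delta^\top\nabla^2\Phi(x)\Delta\le36B^2/v$ for every $x$. Let $\Delta_i$ correspond to the martingale difference $X_i$. Apply Taylor's formula at each step; the linear terms have mean zero. For $\eta>0$ we get
$$
\eta\,\mathbb E N_0\Big(\sum_iX_i\Big)\le1+\mathbb E\Phi\Big(\eta\sum_i\Delta_i\Big)\le2+\ln\ln(2M)+\frac{18\eta^2B^2}{\sigma^2}.
$$
Optimize over $\eta$ and use $\ln(2M)\le7u_L$. ∎

### S.2.3 Proofs of Theorem 3.1 and Corollary 3.1

We keep $q$ general for later use.

*Upper bound.* Let $Y$ be feasible in (2), and take $\xi_k$ and $\rho_k$ from Lemma S.5. Apply Proposition S.1 with $J=\{k\}$ to $\xi_k/(C_0\rho_k)$, using $S_k$ from Lemma S.2. There is only one round, so $Z$ is conditionally a sum of independent vectors satisfying (1). Thus $\mathbb E N(\xi_k)\le64C_0\rho_k\,n\mathcal E_q(N)$. Summing over $k$,
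$$
\mathbb E N(Y)\lesssim\Big(1+\sum_{k=1}^K\rho_k\Big)n\mathcal E_q(N). \tag{E.5}
$$
Since $\rho_k\le1$, Lemma S.1 gives $\mathcal C_q\lesssim K+1\asymp\Lambda_q$.

*Lower bound.* Theorem 2.1 gives $\mathcal C_q\gtrsim1$, so we may assume $K\ge3$. Take $S_k$ and $b^{(k)}$ from Lemma S.2. Define a profile by
$$
b_i=\Big(\frac1L\sum_{k=1}^L(b_i^{(k)})^q\Big)^{1/q},
$$
or by $b_i=B$ if $q=\infty$. Each $L^{-1/q}S_k$ has its law in $\mathcal S(b)$. Proposition S.2(a) gives $n\mathcal B_q(N_0)\ge L^{1-1/q}/8$, and part (b) bounds $n\mathcal E_q(N_0)$. Together with the upper bound, this shows
$$
\Lambda_q^{1-1/q}\lesssim\mathcal C_q\lesssim\Lambda_q. \tag{E.6}
$$
Theorem 3.1 is the case $q=\infty$. ∎

*Proof of Corollary 3.1.* Repeat the argument with $v=1$, $\beta=0$, $u_k=16^k$, $t_k=4^k$, $\rho_k=1$ and $K=\min\{k\ge0:u_k\ge\ln p\}$. Let each $S_k$ be a single standard normal variable $g$. The inputs are replaced as follows.

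- Inequality (E.2) holds for $g$. The tail bound of Lemma S.3 holds with $C_0=16$ for every centered normal variable of variance at most 1.
- Lemma S.4 holds with $\sup_G\mathbb E N(G)$ in place of $n\mathcal E_q(N)$, by taking $G=gx$ for a sign vector $x$ maximizing $N$.
- With one round, $Z$ is conditionally Gaussian with variances at most 1. Adding independent noise raises them to 1 and does not decrease the expected norm.
- The bound on the expectation in (E.4) follows from $\mathbb P(|W_k(\omega)|>t)\le3v_k(\omega)^2/t^4$.

In Proposition S.2(a), take $J=\{1,\ldots,L\}$ and fill the coordinates that $N_0$ ignores with standard normal variables. ∎

### S.2.4 Proofs of Proposition 3.1 and Theorem 3.2

Here $q=\infty$. The inequalities $\mathcal E_\infty\le\mathcal A\le\mathcal B^{\rm Benn}$ and $\mathcal B_\infty\le\mathcal B^{\rm Benn}$ follow from the definitions and the inequalities of Bennett and Freedman.

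Let $Y$ satisfy (3). Lemma S.5, followed by Proposition S.1 for the vectors $\xi_k/C_0$ with $J=\{1,\ldots,K\}$, gives
$$
\mathbb E N(Y)\lesssim n\mathcal E_\infty(N)+\mathbb E N(Z). \tag{E.7}
$$
By properties 1 and 2, the law of $Z(j)$ is a mixture of laws of $\alpha S_k$ with $|\alpha|\le1$. Thus $Z$ is feasible in (2). Since also $\mathcal E_\infty\lesssim\mathcal B_\infty$, Proposition 3.1 follows. ∎

*Upper bound in Theorem 3.2.* Listed in order of play, the $X_{k,i}$ are martingale differences bounded by $B$. By property 2, each coordinate has predictable variation at most $v$. It remains to control the number of steps.

For $q=\infty$, the function $\psi$ and the numbers $u_k$ depend only on $v$ and $B$. Put
$$
n_k=\min\{n,\lceil v/B^2+t_k/B\rceil\}.
$$
Then $v/n_k\le B^2$ and $n_kB\ge t_k$. Applying Lemma S.2 with $(n_k,v/n_k)$ in place of $(n,\sigma^2)$ yields (E.2) with only $n_k$ summands. By Lemma S.1, $\sum_{k\le K}t_k\le3nB$ and $K\lesssim n$. Therefore
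$$
\sum_{k=1}^Kn_k\lesssim n\,(1+\Lambda_\infty\sigma^2/B^2).
$$
If $\sigma^2\Lambda_\infty\le B^2$, cut the martingale into a bounded number of pieces of length at most $n$. The triangle inequality gives $\mathbb E N(Z)\lesssim n\mathcal A(N)$. By (E.7), $\mathcal B_\infty(N)\lesssim\mathcal A(N)$.

In general, replace $\sigma$ by $\sigma/\kappa$, where $\kappa=1+\sigma\sqrt{\Lambda_\infty}/B$. This increases neither $\Lambda_\infty$ nor $\mathcal A(N)$, and it puts us in the case just treated. It decreases $\mathcal B_\infty(N)$ by a factor of at most $\kappa$, as one sees by replacing $Y$ with $Y/\kappa$.

*Lower bound.* By Proposition 3.1, we may assume $K\ge3$ and $\sigma^2\Lambda_\infty\ge B^2$. Then $u_0\le\ln(e+\Lambda_\infty)$, so $\ln u_L\lesssim\Lambda_\infty$. Parts (a) and (c) of Proposition S.2 give
$$
n\mathcal B_\infty(N_0)\gtrsim\Lambda_\infty,\qquad n\mathcal A(N_0)\lesssim(B/\sigma)\sqrt{\Lambda_\infty}.\qquad∎
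$$

## S.3 Proofs of Results in Section 4

### S.3.1 Proof of Theorem 4.1

Part (a) is (E.6). For (b), note that $R(u)=(u/u_*)^{1-2/q}$. An index $1\le k\le K$ with $u_k\le u_*$ satisfies $16^{k-1}\le\min\{\ln p,u_*\}$, so there are $O(\Gamma_q)$ such indices. Over the others,
$$
\sum(1+R(u_k))^{-1/4}\le\sum_{i\ge0}2^{-i(1-2/q)}\lesssim1+\frac1{q-2}.
$$
The upper bound follows from (E.5) and Lemma S.3.

It remains to show $\mathcal C_q\gtrsim\Gamma_q$. We may assume $u_*\ge1$. Then $R(1)\le1$ and $u_0\le2$. Since $u_*\le n$, this gives $\Gamma_q\lesssim\Lambda_q$. The set $J=\{1\le k\le K-2:u_k\le u_*\}$ therefore satisfies
$$
|J|+1\gtrsim\min\{\Lambda_q,\ln(e+u_*)\}\gtrsim\Gamma_q.
$$
If $J$ is empty, we are done. For $k\in J$, Lemma S.2 allows the common profile $(B,\ldots,B)$. Parts (a) and (b) of Proposition S.2 then give $\mathcal C_q\gtrsim|J|$. ∎

### S.3.2 Proof of Theorem 4.2

Fix a profile $b$, and let $Y$ be feasible for it in (2). We must show $\mathbb E N(Y)\lesssim n\mathcal E_q(N)$. For $k\ge0$, put
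$$
r_k=3^k(4\sqrt v+\beta),\qquad \delta_k=\sup_{\mu\in\mathcal S(b)}\mu(|x|>r_k).
$$
Chebyshev's inequality and (E.1) give $\delta_0\le1/16$ and $\delta_{k+1}\le4\delta_k^2$. Hence $\delta_k\le4^{-k-2}$. Define $w\in\mathbb R^p$ by $w(j)=\max\{r_k:j\le p\delta_{k+1}\}$, with $\max\emptyset=0$.

*A lower bound on $\mathcal E_q(N)$.* Independently for each $j$, choose $k\ge0$ with probability $2^{-k-1}$. Then draw $Y'(j)$ from a law $\mu\in\mathcal S(b)$ with $\mu(|x|>r_k)\ge\delta_k/2$. Given the choices of $k$, the vector $Y'$ is distributed as a sum satisfying (1). Also,
$$
\mathbb P(|Y'(j)|>r_k)\ge2^{-k-2}\delta_k\ge\delta_{k+1}.
$$
A binomial variable is at least the integer part of its mean with probability at least $1/2$ (Kaas and Buhrman, 1980). So the decreasing rearrangement $Y'^*$ of $|Y'|$ satisfies $\mathbb E Y'^*(j)\ge w(j)/2$. By symmetry of $N$ and Jensen's inequality, $N(w)\le2n\mathcal E_q(N)$.

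*Small and large coordinates of $Y$.* Let $k_0$ be the largest $k\ge0$ with $p\delta_{k+1}\ge1$, or $k_0=-1$ if there is none. Then $\delta_{k_0+3}\le4/p^2$. Lemma S.4 handles the coordinates with $|Y(j)|\le r_2$, and those with $|Y(j)|>r_{k_0+3}$.

*The remaining coordinates.* Let $\nu_k=\#\{j:|Y(j)|>r_k\}$, and put
$$
Q=\sum_{k=0}^{k_0}\frac{\nu_{k+2}}{p\delta_{k+1}},\qquad D=\lfloor2Q\rfloor+1.
$$
Then $\mathbb E Q\le4\sum_k\delta_{k+1}\le1$, and $\nu_{k+2}\le D\lfloor p\delta_{k+1}\rfloor$ for $0\le k\le k_0$.

Sort the remaining coordinates by decreasing modulus and deal them in turn into $D$ vectors. Suppose the $i$-th entry of one of these vectors has modulus in $(r_{k+2},r_{k+3}]$. Then $(i-1)D<\nu_{k+2}$, so $i\le p\delta_{k+1}$ and $w(i)\ge r_k=r_{k+3}/27$. Each of the $D$ vectors thus has norm at most $27N(w)$. Since $\mathbb E D\le3$, the proof is complete. ∎

## S.4 Auxiliary Lemmas and their proofs

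**Lemma S.1.** *For $k\ge0$,*
$$
\tfrac12\le m(u_k)\le u_k,\qquad m(u_{k+1})\ge4m(u_k),\qquad 2\le\frac{\psi(u_{k+1})}{\psi(u_k)}\le16.
$$
*Moreover, $\psi(u_0)\asymp\sqrt v+\beta$ and $K+1\asymp\Lambda_q$.*

*Proof.* For $u\ge u_0$, we have $1\le\ln(e+R(u))\le u_0+\ln u\le2u$. This gives the first claim. Since $R(u)\le R(16u)\le16R(u)$ and $1+\ln16<4$, we have $4\le m(16u)/m(u)\le16$. This gives the next two claims.

We have $m(u_0)\in[1/2,1]$ and $v\le vu_0\le v+\beta^2$, so $\psi(u_0)\asymp\sqrt v+\beta$. Also $B\le\sqrt v+\beta\le2\sqrt nB$. Hence the first $k$ with $\psi(u_k)\ge nB$ satisfies $k+1\asymp\ln(e+n)$. The first $k$ with $u_k\ge\ln p$ satisfies $k+1\asymp\ln(e+(\ln p)/u_0)$. Take the smaller of the two. ∎

**Lemma S.2.** *For each $k\ge0$, there are a profile $b^{(k)}$ and a sum $S_k$ with law in $\mathcal S(b^{(k)})$ that satisfies (E.2). One can take $b^{(k)}=(B,\ldots,B)$ if $q=\infty$, or if $u_k\le n$ and $R(u_k)\le1$.*

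*Proof.* Write $u=u_k$, $m=m(u)$ and $R=R(u)$. One of $\min\{nB,\sqrt{vu}\}$ and $\min\{nB,\beta m^{1-1/q}\}$ is at least $t_k/2$. It suffices to reach a quarter of each with probability at least $e^{-5u}$. Summands not mentioned are zero.

*First term, $u\le n$.* Take $r=\lfloor u\rfloor$ blocks of $h=\lfloor n/r\rfloor$ independent signs, each multiplied by $\sigma$. By the Paley–Zygmund inequality, a block sum is at least $\sigma\sqrt h/2$ with probability at least $3/32$. So the total is at least $\sigma r\sqrt h/2\ge\sqrt{vu}/4$ with probability at least $e^{-3u}$. If $R\le1$, then $\psi(u)\le2\sqrt{vu}$, and this construction alone gives (E.2).

*First term, $u>n$.* Put $a=\min\{B,\sigma\sqrt{u/n}\}\ge\sigma$. Let each summand equal $\pm a$ with probability $\sigma^2/(2a^2)$ each, and zero otherwise. The sum equals $na=\min\{nB,\sqrt{vu}\}$ with probability at least $(n/(2u))^n\ge e^{-u}$.

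*Second term.* Put $d=\min\{n,\lceil m\rceil\}\le2m$, $a=\beta d^{-1/q}$ and $\theta=\min\{1,v/(da^2)\}$. Let each of $d$ summands equal $\pm a$ with probability $\theta/2$ each, and zero otherwise. Since $d\le2u$, we have $1/\theta\le2(e+R)$. The sum equals $da\ge\min\{nB,\beta m^{1-1/q}\}$ with probability
$$
(\theta/2)^d\ge(4(e+R))^{-2m}\ge e^{-5u}.\qquad∎
$$

**Lemma S.3.** *There is a universal $C_0\ge1$ with the following property. For every profile $b$, there are $\rho_0,\ldots,\rho_K\in(0,1]$ with $\rho_0=\rho_K=1$ such that every $S$ with law in $\mathcal S(b)$ satisfies*
$$
\mathbb P(|S|>C_0\rho_kt_k)\le e^{-128u_k}\qquad(0\le k\le K),
$$
*and*
$$
\sum_{k=1}^K\rho_k\lesssim1+K^{1-1/q}+\sum_{k=1}^K(1+R(u_k))^{-1/4}.
$$
*For $q=\infty$, the tail bound with $\rho_k=1$ also holds for any $Y(j)$ satisfying (3).*

*Proof.* From $\Psi(x)\ge\frac x2\ln(1+x)$, we get $\Psi^{-1}(y)\lesssim\sqrt y+y/\ln(e+y)$. So a variable $S'$ obeying Bennett's bound with total variance $v$ and increment bound $\tau$ satisfies
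$$
\mathbb P\Big(|S'|>C\Big[\sqrt{vu}+\frac{\tau u}{\ln(e+\tau^2u/v)}\Big]\Big)\le e^{-128u}\qquad(u\ge1) \tag{E.8}
$$
for a universal $C$. Taking $\tau=B$ and using $|Y(j)|\le nB$ proves the last claim.

Order $b$ decreasingly, put $b_i=0$ for $i>n$, and let $\bar b_d=d^{-1}\sum_{i\le d}b_i$. Put
$$
d_k=\lceil m(u_k)\rceil,\qquad a_k=d_k^{1/q}\,\bar b_{d_k}/\beta\le1.
$$
Fix $k$ and drop it from the notation. The first $d$ summands of $S$ contribute at most $d\bar b_d\le2a\beta m^{1-1/q}$. The others are bounded by $\tau=\bar b_d$, where
$$
\tau u\le a\beta m^{1-1/q}\ln(e+R),\qquad \tau^2u/v\ge a^2R/2.
$$
By (E.8), outside an event of probability $e^{-128u}$,
$$
|S|\lesssim\sqrt{vu}+\beta m^{1-1/q}\,\frac{a\ln(e+R)}{\ln(e+a^2R/2)}.
$$
The fraction is $O(a)$ if $a\ge(1+R)^{-1/3}$, and $O((1+R)^{-1/4})$ otherwise. Also $\beta m^{1-1/q}\ge\sqrt{vuR}/\ln(e+R)$, which gives $\sqrt{vu}\lesssim(1+R)^{-1/4}\psi(u)$. Since $|S|\le nB$ always, the tail bound holds with $\rho_0=\rho_K=1$ and
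$$
\rho_k=\min\{1,\ a_k+(1+R(u_k))^{-1/4}\}\qquad(0<k<K).
$$

It remains to show $\sum_{k=1}^Ka_k\lesssim K^{1-1/q}$. This is clear for $q=\infty$. Otherwise, Lemma S.1 gives $d_k\ge2d_{k-1}$. Since $\bar b_d$ is nonincreasing, Hardy's inequality yields
$$
\beta^q\sum_{k\ge1}a_k^q=\sum_{k\ge1}d_k\bar b_{d_k}^{\,q}\le2\sum_{d\ge1}\bar b_d^{\,q}\le2\Big(\frac q{q-1}\Big)^q\beta^q\le8\beta^q.
$$
Conclude by Hölder's inequality. ∎

**Lemma S.4.** *Let $c\ge1$, and let $\mathbb E Y^2(j)\le v$ for all $j$. Suppose that either $\|Y\|_\infty\le c(\sqrt v+\beta)$, or $\mathbb P(Y(j)\ne0)\le c^2/p^2$ for all $j$. Then $\mathbb E N(Y)\le4c\,n\mathcal E_q(N)$.*

*Proof.* Let $x$ attain $N_*=\max\{N(x):\|x\|_\infty\le1\}$. Take $X_i=\sigma\varepsilon_ix$ with independent signs $\varepsilon_i$. Khintchine's inequality gives $\sqrt v\,N_*\le\sqrt3\,n\mathcal E_q(N)$.

Consider the first hypothesis. If $\beta<\sqrt v$, then $N(Y)\le2c\sqrt vN_*$. If $\beta\ge\sqrt v$, then $X_1=\varepsilon_1Y/(2c)$ and $X_2=\cdots=X_n=0$ satisfy (1).

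Under the second hypothesis, the Cauchy–Schwarz inequality gives $\mathbb E N(Y)\le N_*\sum_j\mathbb E|Y(j)|\le c\sqrt vN_*$. ∎

**Lemma S.5.** *Let $Y$ be feasible in (2), or let $q=\infty$ and $Y$ satisfy (3). Take $\rho_k$ from Lemma S.3. There are random vectors $\xi_1,\ldots,\xi_K$ with disjoint supports such that*
$$
\|\xi_k\|_\infty\le C_0\rho_kt_k,\qquad \mathbb P(\xi_k(j)\ne0)\le e^{-8u_k},\qquad \mathbb E N\Big(Y-\sum_{k=1}^K\xi_k\Big)\lesssim n\mathcal E_q(N).
$$

*Proof.* Put $\xi_k(j)=Y(j)$ if $k$ is the first index in $\{0,\ldots,K\}$ with $|Y(j)|\le C_0\rho_kt_k$, and $\xi_k(j)=0$ otherwise. Let $\xi_\infty=Y-\sum_{k=0}^K\xi_k$. The tail bounds of Lemma S.3 pass to mixtures. Hence, for $1\le k\le K$,
$$
\mathbb P(\xi_k(j)\ne0)\le e^{-128u_{k-1}}=e^{-8u_k}.
$$

Lemma S.4 applies to $\xi_0$, because $t_0\lesssim\sqrt v+\beta$. If $\psi(u_K)\ge nB$, then $\xi_\infty=0$. Otherwise $u_K\ge\ln p$, so $\mathbb P(\xi_\infty(j)\ne0)\le p^{-2}$, and Lemma S.4 applies to $\xi_\infty$ as well. ∎
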